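\documentclass[aps,prl,amsmath,amssymb,twocolumn]{revtex4-1}
\usepackage[mathscr]{eucal}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{The discrimination power of a quantum detector is uncomputable\\
for three hypotheses or bounded energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The discrimination power of a detector is the best exponential rate at which
repeated use of it identifies a hypothesis, when the input states can be chosen
freely. For two hypotheses, entanglement does not improve this rate, and a
single-copy formula is known. We show that no computable formula survives either
of the two most natural extensions. With entangled inputs and no feedback, no
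algorithm can approximate the discrimination power for three hypotheses, or any
larger fixed number, to within one bit per use. The same holds for two
hypotheses when the detector acts on a mode of light and the mean photon number
is bounded. The detectors are memoryless and are specified by finitely many
rational matrices, whose size is part of the input. The key point is that an
energy constraint can force a single input state to pass several incompatible
tests. Combined with a rigidity theorem for Pauli measurements with erasures,
this gives a reduction from the undecidability theorem behind the refutation of
the Aldous--Lyons conjecture.
\end{abstract}

\maketitle

A detector is among the simplest quantum channels. Its output is classical and
it destroys all entanglement. Accordingly, its capacity is given by a
single-copy formula~\cite{Shor,OCMB}. Hirche, Hayashi, Bagan and
Calsamiglia~\cite{HHBC} proved the same for its \emph{discrimination power}, the
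optimal error exponent for telling two hypotheses apart when the detector is
fixed and the states are free. They left open the case of light fields, where
the mean energy has to be constrained.

Their result also raises the question of more than two hypotheses, which is that
of how fast many uses of a noisy detector can approach an ideal $M$-outcome
readout. For a classical channel the exponent is given, for each fixed $M$, by a
finite-dimensional optimization~\cite{SGB}. One might thus expect a similar
answer in both cases.

In this letter we show that both exponents are uncomputable. This rules out any
general formula that can be evaluated numerically, whether it involves one copy
of the detector or many.

Uncomputability is known for the capacity of channels with memory~\cite{EP} and
for a restricted entanglement-assisted zero-error capacity~\cite{BMZ}. The
closest work is Xiao's recent proof for the quantum capacity of memoryless
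channels~\cite{Xiao} (see~\cite{Gauss} for an account of related results). That
proof also starts from fixed-point tests on permutations, and also recovers the
permutations by varying a sampling density. These results concern how many
messages can be sent. Here the number of messages is fixed, and the channel is a
measurement, whose classical and quantum capacities are computable.

Let us first fix the setting. A detector is a POVM ${\mathscr E}=\{E_k\}$. Alice
encodes one of $M$ equally likely hypotheses in an arbitrary state of $n$
systems, which we call sites. Bob applies $\mathscr E$ to every site and guesses
the hypothesis from the outcomes. There is no feedback, and any pre-processing
is absorbed in the choice of states. If $p_{\rm err}(n)$ is the least average
error probability, then
\begin{equation}
\zeta_M({\mathscr E})=\liminf_{n\to\infty}-\frac1n\log p_{\rm err}(n).
\label{zeta}
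\end{equation}
Logarithms are in base two, and all our bounds hold equally for the limit
superior. The theorem of Ref.~\cite{HHBC} reads
\begin{equation}
\zeta_2({\mathscr E})=-\log\inf_{\rho,\sigma,\,0<s<1}
\sum_k(\tr E_k\rho)^s(\tr E_k\sigma)^{1-s},
\label{binary}
\end{equation}
where $\rho$ and $\sigma$ are states of a single site.

For a detector acting on one bosonic mode, $\zeta_2({\mathscr E},\bar N)$ is
defined by Eq.~(\ref{zeta}) with each of the two states restricted to mean total
photon number at most $n\bar N$. We only need \emph{finite} single-mode
detectors. Such a detector is specified by a finite set of Fock states,
including the vacuum, and a finite POVM on their span. It checks whether the
field lies in that span, replaces it by the vacuum if not, and applies the POVM.
We call a matrix rational if its entries have rational real and imaginary parts.

\begin{theorem}\label{main}
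Fix $M\ge3$. There are algorithms which, given a Turing machine, output a
rational number $\zeta_0$ and, respectively,

(i) a rational POVM $\mathscr E$ with finitely many outcomes on a
finite-dimensional space;

(ii) a finite rational single-mode detector $\mathscr E$ and an integer
$\bar N$.

\noindent Writing $\zeta=\zeta_M({\mathscr E})$ in (i) and
$\zeta=\zeta_2({\mathscr E},\bar N)$ in (ii), we have $\zeta\ge\zeta_0+3$ if the
machine halts and $\zeta\le\zeta_0$ if it does not. Hence no algorithm
approximates either exponent to within one bit for all such detectors.
\end{theorem}

We now describe the construction; complete proofs are in the Appendix. The one
deep result that we use without proof is the undecidability of subgroup tests,
due to Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV,BCV} and stated as
Theorem~\ref{AL} below.

The first step concerns several measurements on the same state. For a POVM
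${\mathscr F}_j=\{F_{j,k}\}_k$, let $H_j(\rho)$ be the Shannon entropy of the
outcome of ${\mathscr F}_j^{\otimes n}$ on $\rho$.

\begin{proposition}\label{tests}
Given a Turing machine, one can compute finite rational POVMs
${\mathscr F}_1,\dots,{\mathscr F}_m$ on a finite-dimensional space
${\mathscr H}_{\rm s}$, computable numbers $h_j\ge0$, and for each rational
$\gamma>0$ a rational $\tau_0>0$, with the following properties.

(a) If the machine halts, then for all multiples $n$ of some $n_0$ there is a
state $\rho_n$ on which, for each $j$, the outcome of
${\mathscr F}_j^{\otimes n}$ lies in a set $A_j$ of at most $2^{n(h_j+\gamma)}$
strings, except with probability at most $2^{-\tau_0n}$.

(b) If it does not halt, then for all $n$ and all $\rho$,
\begin{equation}
\sum_{j=1}^m H_j(\rho)\ge n\Big(1+\sum_{j=1}^m h_j\Big).
\label{eur}
\end{equation}
\end{proposition}

The seed of this proposition is G\"uhne's observation, reported
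in~\cite{Schwonnek}, that Bell pairs violate the additivity of the entropic
uncertainty relation for the three Pauli observables. We show that, once
outcomes are erased at random, essentially only products of Bell pairs do so
well. The pairs define a graph on the $n$ sites, and further measurements check
that this graph passes a subgroup test.

The main obstacle is that Bob has only one detector. He cannot choose a test $j$
and apply it to all the sites, and a memoryless detector can only choose $j$
independently at each site. Our way around this is to let the \emph{competing
hypothesis} choose the test, and to let the energy constraint prevent it from
committing to a single choice.

The input space of the detector is a direct sum of two \emph{branches}, the
system ${\mathscr H}_{\rm s}$ and a clock with basis $|l\rangle$,
$-B\le l\le B$. Let $K|l\rangle=l|l\rangle$ on the clock and $K=0$ elsewhere.
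The Hamiltonian is $K+B$. On several sites, $K$ denotes the sum over the sites.
The clock has phase vectors
$|\theta\rangle=\sum_l e^{2\pi il\theta}|l\rangle$, with
$\theta\in{\mathbb R}/{\mathbb Z}$ and
$\int|\theta\rangle\langle\theta|\,d\theta=\openone$.

Divide the circle into $G=2^{m+2}$ equal arcs. Put $J(\theta)=j$ if
$\lfloor G\theta\rfloor=2^j$ (mod $G$) with $1\le j\le m$, and $J(\theta)=0$
otherwise. The index $0$ stands for the trivial test
${\mathscr F}_0=\{\openone\}$, with $h_0=0$. Let
$\Phi_j=\int_{J(\theta)=j}|\theta\rangle\langle\theta|\,d\theta$, which is
positive definite. The two branches share the outcomes
\begin{equation}
E_{j,k,f}=2^{-a-1}\left(F_{j,k}\oplus 2^{Rf-b}\,r^K\Phi_j\,r^K\right),
\label{detector}
\end{equation}
where $0\le j\le m$, $k$ is an outcome of ${\mathscr F}_j$, and $f=\pm1$ is a
flag. Here $r>0$ is small, $R$, $B$ and $a$ are large, and $b$ is slightly above
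$\sum_jh_j/G$. One private outcome per branch completes the POVM.

Suppose that one hypothesis uses a state $\rho$ of the systems and the other a
state $\sigma$ of the clocks. The flags ensure that mixing these roles does not
pay. Errors can only occur when all $n$ outcomes are shared. If every clock
shows the time $t$, the relevant events are those in which every site reports
the test $J(t)$. Bob then needs a set of strings of outcomes $k$ that is likely
under $\rho$. Since $\sigma$ gives all these strings the same weight, he pays
for the size of the set, that is, for the entropy $H_{J(t)}(\rho)$.

Alice would like to set her clocks to the most convenient test. However, the
factors $r^K$ penalize every energy component below the mean, while the
constraint limits those above it. In effect the energy distribution acquires a
sharp edge. As in Szeg\H{o}'s theorem~\cite{Duren}, the error is then governed
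by a geometric mean over all times $t$, so that its exponent involves the
\emph{sum} of the entropies in Eq.~(\ref{eur}). Giving the clocks different
offsets does not help, because the differences $2^i-2^j$, $i\ne j$, are all
distinct. Finally, a third hypothesis can play the role of the energy
constraint: we give it a branch that becomes harder to tell from the clocks as
their energy grows.

As an example that does not depend on Refs.~\cite{BCLV,BCV}, take for
${\mathscr F}_1,\dots,{\mathscr F}_6$ the three Pauli measurements of a qubit,
each listed twice, with $h_j=1/2$. Products of singlets satisfy (a). Fully
separable states satisfy Eq.~(\ref{eur}), since the three Pauli entropies of a
qubit add up to at least two bits. Our converse proofs apply Eq.~(\ref{eur})
only to states obtained from the inputs by single-site measurements and partial
traces, which preserve separability. The construction therefore gives explicit
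detectors, in both settings, for which entangled inputs have a strictly larger
exponent than all fully separable ones.

In summary, the single-copy formula~(\ref{binary}) has no computable extension
to general detectors with a third hypothesis or with a mean energy constraint.
Our detectors are engineered and their dimension grows with the machine, so the
theorem does not exclude formulas for particular devices or in a fixed
dimension. Qubit detectors, and the energy-constrained analogue of Stein's
Lemma, remain open.

\clearpage
\onecolumngrid
\appendix

\section{Appendix: Proofs}

The first two sections prove Proposition~\ref{tests}. The remaining three use
only its statement and prove Theorem~\ref{main}. Auxiliary notation is local to
each of these two parts. We write $H_{\rm b}$ for the binary entropy.

\section{Pauli measurements with erasures}

Here a site consists of a label register, with a fixed basis, and an even number
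$\nu$ of qubits. Thus $n$ sites contain $N=\nu n$ qubits. A \emph{test} is a
POVM on one site that commutes with the measurement of the label and has at most
$q=3^\nu$ outcomes. We write $H_{\mathscr F}(\rho)$ for the outcome entropy of
${\mathscr F}^{\otimes n}$. A \emph{dimer state} has definite labels and is a
product of Bell states over a perfect matching of the $N$ qubits.

Fix a state $\rho$ of $n$ sites. For $j=1,2,3$, let $x^j\in\{\pm1\}^N$ be the
outcome of measuring the Pauli observable $\sigma_j$ on every qubit. A random
set has density $t$ if it contains each element independently with probability
$t$. For such a set $S$, define
\begin{equation}
D(t)=\sum_{j=1}^3\Big[\frac1N\,\Ex_S H(x^j_S)-\Big(t-\frac{t^2}2\Big)\Big].
\end{equation}
This function vanishes for dimer states.

\begin{lemma}\label{positive}
The function $D$ is $3$-Lipschitz, $D(1)\ge0$, and $D(t)+D(1)\ge0$ for all
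$t\in[0,1]$.
\end{lemma}

\begin{lemma}\label{rigid}
If $D(t)\le\delta$ for all $t\in[0,1]$, where $\delta>0$, there is a random
dimer state $\Psi$ such that every test satisfies
\begin{equation}
H_{\mathscr F}(\rho)\ge\Ex\,H_{\mathscr F}(\Psi)-O(\nu^2\delta^{1/128})\,n .
\label{rigideq}
\end{equation}
\end{lemma}

All implied constants in this section are absolute. The proofs use the area
identity of coding theory~\cite{AKB}, the uncertainty relation for anticommuting
observables~\cite{WW}, a Fourier argument in the spirit of the stability theory
of intersecting families~\cite{Friedgut}, conditioning on a sparse set of
qubits~\cite{BH}, and Wasserstein continuity of the entropy~\cite{PW,DMTL}.

\medskip
\begin{proof}[Proof of Lemma~\ref{positive}]
For a qubit $i\notin S$, let $M_j(i,S)=\Ex[x^j_i|x^j_S]$. With $S$ of density
$s$ among the qubits other than $i$, put
\begin{equation}
f(s)=\frac1N\sum_{i,j}\Ex_S\big[1-H(x_i^j|x_S^j)\big],\qquad
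u_j(s)=\frac1N\sum_i\Ex\,M_j(i,S)^2,\qquad u=u_1+u_2+u_3 .
\end{equation}
These are nondecreasing polynomials. Since $1-H_{\rm b}[(1+z)/2]\le z^2$, we
have $0\le f\le u\le3$. Differentiating with respect to the inclusion
probability of each qubit gives $D'(s)=3s-f(s)$. Also $D(0)=0$.

Let $\psi$ purify $\rho$. Regard $M_j(i,S)$ as a function of the operators
$\sigma_j^{(l)}$, $l\in S$, and set $v_j(i,S)=\sigma_j^{(i)}M_j(i,S)\psi$. Then
$\langle\psi,v_j\rangle=\|v_j\|^2=\Ex M_j^2$. If $S_1,S_2,S_3$ are disjoint, the
three Hermitian operators $\sigma_j^{(i)}M_j(i,S_j)$ anticommute, so that
${\rm Re}\langle v_j,v_k\rangle=0$ for $j\ne k$. For a random partition of the
qubits other than $i$, with densities $s_1+s_2+s_3=1$, we obtain
\begin{equation}
\frac1N\sum_i\Ex\Big\|\psi-\sum_jv_j(i,S_j)\Big\|^2=1-\sum_ju_j(s_j).
\label{monogamy}
\end{equation}
Summing over cyclic rearrangements gives $u(s_1)+u(s_2)+u(s_3)\le3$.

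We integrate this inequality over $s_2$ in two ways, using $f\le u$: over
$[0,t]$ with $s_1=0$, and over $[0,1-s]$ with $s_1=s$. The results are
\begin{equation}
D(1-t)\le D(t)+D(1),\qquad (1-s)\,[u(s)-3s]\le2D(1-s).
\label{two}
\end{equation}
The first, at $t=1$, gives $D(1)\ge0$. Together they show that $y(s)=D(s)+D(1)$
obeys $(1-s)y'\ge-2y$. Thus $y(s)/(1-s)^2$ is nondecreasing on $[0,1)$, and
$y\ge0$.
\end{proof}

\medskip
\begin{proof}[Proof of Lemma~\ref{rigid}]
We may assume that $\delta$ is smaller than an absolute constant. Put
$\eta=\delta^{1/8}$ and $\epsilon=\eta^{1/4}$.

\emph{Step 1: $u$ is almost linear.} Equation~(\ref{two}) and $u\le3$ give
$u(s)\le3s+\sqrt{6\delta}$. On the other hand $\int_0^1u\ge3/2-\delta$. So the
nonnegative function $3s+\sqrt{6\delta}-u(s)$ has integral $O(\sqrt\delta)$. If
$u(s)=3s-z$ with $z>0$, monotonicity of $u$ shows that the interval $[s-z/3,s]$
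contributes at least $z^2/6$ to this integral. Hence $u(s)=3s+O(\eta^2)$
uniformly. By the mean value theorem we can fix $s\in[\eta,2\eta]$ with
$u'(s)\le3+O(\eta)$. Put $p=(1-s)/2$.

\emph{Step 2: the increments of $v_1,v_2,v_3$ almost agree.} For $S$ not
containing $i$ or $l$, let $d_j(i,l,S)=v_j(i,S\cup\{l\})-v_j(i,S)$. Let
$\bar v_j^{\,t}(i)$ and $a_j^t(i,l)$ be the averages of $v_j$ and $d_j$ over $S$
of density $t$. For a family of vectors indexed by $i$ or by $(i,l)$, let
$\|\cdot\|_*^2$ be $1/N$ times the expected sum of the squared norms.

Use Eq.~(\ref{monogamy}) with the three arrangements of the densities $(s,p,p)$.
The right sides are nonnegative and add up to $3-u(s)-2u(p)=O(\eta^2)$. Expand
$v_j(i,S_j)$ in the orthonormal functions
\begin{equation}
\chi_{j,A}=\prod_{l\in A}\frac{1[l\in S_j]-s_j}{\sqrt{s_j(1-s_j)}} .
\end{equation}
Terms with different $A$ are orthogonal, also for different $j$. Each of the
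following three contributions to the left side is therefore $O(\eta^2)$.

The contribution of $A=\emptyset$ is $\|\psi-\sum_j\bar v_j^{\,s_j}\|_*^2$.
Since $\|\bar v_j^{\,s}\|_*^2\le u(s)=O(\eta)$, we get
$\|\psi-\bar v_j^{\,p}-\bar v_k^{\,p}\|_*=O(\sqrt\eta)$ for all $j\ne k$. Hence
$\|\bar v_j^{\,p}-\psi/2\|_*=O(\sqrt\eta)$.

The contribution of $|A|=1$ is $\sum_{j<k}s_js_k\|a_j^{s_j}-a_k^{s_k}\|_*^2$.
Hence the six families $a_j^s$, $a_j^p$ are within $O(\sqrt\eta)$ of each other.

For $|A|\ge2$, the inner product of $\chi_{j,A}$ and $\chi_{k,A}$ has modulus at
most $s/(1+s)$ if the densities are $s$ and $p$, and at most $(1-s)^2/(1+s)^2$
if both are $p$. By diagonal dominance, their Gram matrix is at least
$s\openone$ for $s\le1/4$. Hence the part of each $v_j$ with $|A|\ge2$ has
squared norm $O(\eta)$.

Parseval's identity now gives
$u(p)=3/4+p(1-p)\sum_j\|a_j^p\|_*^2+O(\sqrt\eta)$. It follows that
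$\sum_j\|a_j^s\|_*^2=3+O(\epsilon^2)$. From now on $d_j$ is taken at density
$s$. By orthogonality of martingale increments,
$\|d_j(i,l,S)\|^2=\|v_j(i,S\cup\{l\})\|^2-\|v_j(i,S)\|^2$, and so
$\sum_j\|d_j\|_*^2=u'(s)$. Since $a_j^s$ is the mean of $d_j$, we have
$\sum_j\|d_j-a_j^s\|_*^2=u'(s)-\sum_j\|a_j^s\|_*^2=O(\epsilon^2)$. Therefore,
for any coupling of the random sets,
\begin{equation}
\sum_j\|d_j\|_*^2=3+O(\epsilon^2),\qquad
\|d_j-d_k\|_*^2=O(\epsilon^2),\qquad \|d_j-a_j^p\|_*^2=O(\epsilon^2).
\label{agree}
\end{equation}

\emph{Step 3: finding the Bell pairs.} Assign each qubit independently to one of
three disjoint sets $T_1,T_2,T_3$, with probability $s$ each, or to none. Let
$T$ be their union. Measure $\sigma_j$ on $T_j$, and let $\psi_y$ be the
normalized state after the outcome $y$. For distinct $i,l\notin T$, let
$\mu_j(i)$ be the mean of $x_i^j$ and $c_j(i,l)$ the covariance of $x_i^j$ and
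$x_l^j$, both conditional on the outcomes in $T_j$ alone. The operator that
defines $d_j(i,l,T_j)$ commutes with the measurement and maps $\psi_y$ to
\begin{equation}
\tilde d_j=\frac{c_j(i,l)}{1-\mu_j(l)^2}\,\sigma_j^{(i)}
\big(\sigma_j^{(l)}-\mu_j(l)\big)\psi_y ,
\qquad\text{so that}\qquad
\big\|\big(\sigma_j^{(l)}+\mu_j(l)\big)\tilde d_j\big\|=|c_j(i,l)| .
\label{regression}
\end{equation}
If $\mu_j(l)^2=1$, both $\tilde d_j$ and $c_j$ are zero. Define
\begin{equation}
W(i,l)=\sum_j\|\tilde d_j\|^2,\quad
Y(i,l)=\sum_{j<k}\|\tilde d_j-\tilde d_k\|^2,\quad
\Gamma(i,l)=\sum_jc_j(i,l)^2,\quad z(i)=\sum_j\mu_j(i)^2 .
\end{equation}
Let $\langle\cdot\rangle$ denote $1/N$ times the expected sum over ordered pairs
outside $T$. The event $i,l\notin T$ has probability $(1-3s)^2$ and is
independent of the assignment of the other qubits. So Eq.~(\ref{agree}) gives
$\langle W\rangle=3+O(\epsilon^2)$ and $\langle Y\rangle=O(\epsilon^2)$.

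We next show that little of the weight $W$ sits on biased qubits. We can write
$a_j^p(i,l)=\sigma_j^{(i)}\alpha_l(x^j)\psi$. Bessel's inequality, applied to
$S\mapsto M_j(i,S)\in[-1,1]$ for each fixed $x^j$, gives
$\sum_l\alpha_l^2\le1/[p(1-p)]$ pointwise. Thus
\begin{equation}
\big\langle\mu_j(i)^2\|\tilde d_j\|^2\big\rangle
\le2\|d_j-a_j^p\|_*^2+\frac{2u_j(s)}{p(1-p)}=O(\epsilon^2).
\end{equation}
Since $W=O(\|\tilde d_j\|^2+Y)$ for each $j$, this gives
$\langle W(i,l)z(i)\rangle=O(\epsilon^2)$.

To move the bias from $i$ to $l$ we use the symmetry of $\Gamma$.
Equation~(\ref{regression}) implies $\Gamma\le4W$. Conversely, the variances of
two different Pauli observables add up to at least one, so
$\|d\|^2\le\|(\sigma_1^{(l)}+\mu)d\|^2+\|(\sigma_2^{(l)}+\mu')d\|^2$ for every
vector $d$ and all real $\mu,\mu'$. With $d=\tilde d_1$ this yields
$W=O(\Gamma+Y)$. Therefore
\begin{equation}
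\langle W(i,l)z(l)\rangle
=O\big(\langle W(l,i)z(l)\rangle+\langle Y\rangle\big)=O(\epsilon^2).
\end{equation}

Call $(i,l)$ good if $W>0$, $Y\le\epsilon W$ and $z(l)\le\epsilon$. The other
pairs contribute $O(\epsilon)$ to $\langle W\rangle$. For a good pair,
Eq.~(\ref{regression}) shows that $W\le3+O(\sqrt\epsilon)$, and that the three
unit vectors $\sigma_j^{(i)}\sigma_j^{(l)}\psi_y$ agree up to signs and errors
$O(\sqrt\epsilon)$. The product of two of the operators
$\sigma_j\otimes\sigma_j$ is minus the third, so
$\sigma_j^{(i)}\sigma_j^{(l)}\psi_y=\pm\psi_y+O(\sqrt\epsilon)$ for every $j$.
The pair thus has infidelity $O(\epsilon)$ with a Bell state.

For small $\epsilon$ no qubit belongs to two different unordered pairs with this
property, since $\sigma_1^{(i)}\sigma_1^{(l)}$ and
$\sigma_3^{(i)}\sigma_3^{(l')}$ anticommute for $l\ne l'$. Comparing with
$\langle W\rangle$, the good pairs form a matching that misses
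$O(\sqrt\epsilon)N$ qubits on average. Complete it to a perfect matching, with
arbitrary Bell states on the new pairs, and measure the labels. This defines
$\Psi$. Let $\rho'$ be the state conditional on $T_1,T_2,T_3$, $y$ and the
labels, and $\epsilon_e$ the infidelity of the pair $e$ in $\rho'$. By concavity
of the square root, $\Ex\sum_e\sqrt{\epsilon_e}=O(\delta^{1/64})N$.

\emph{Step 4: entropies.} Discard the outcomes at the sites that meet $T$,
condition on $y$ and the labels, and put those sites back. This shows that
$H_{\mathscr F}(\rho)\ge\Ex H_{\mathscr F}(\rho')-3sN\log q$.

Now pass from $\rho'$ to $\Psi$ by replacing the pairs with their Bell states
one at a time. By gentle measurement, the replacement of $e$ changes the state
by $O(\sqrt{\epsilon_e})$ in trace norm. It leaves the marginal outside $e$
unchanged. A function of the outcome string that is $1$-Lipschitz for the
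Hamming distance is within $2$ of a function that ignores the sites containing
$e$. Its expectation therefore changes by $O(\sqrt{\epsilon_e})$.

By Kantorovich duality, the outcome strings of $\rho'$ and $\Psi$ can be coupled
so that they differ in an expected fraction
$\kappa=O(\sum_e\sqrt{\epsilon_e})/n$ of the sites. By Fano's inequality their
entropies differ by at most
$n[H_{\rm b}(\kappa)+\kappa\log q]\le n(2+\log q)\sqrt\kappa$. Averaging gives
Eq.~(\ref{rigideq}).
\end{proof}

\section{Testing permutations with entropies}

Let $\Sigma$ be a finite set, $\mathcal W$ a finite set of nonempty words over
$\Sigma^\pm=\Sigma\cup\Sigma^{-1}$, and $\mathcal D$ a family of subsets of
$\mathcal W$. An \emph{action} assigns to each $s\in\Sigma$ a permutation
$x\mapsto xs$ of a nonempty finite set. A point $x$ is \emph{accepted} if
$\{w\in{\mathcal W}:xw=x\}\in\mathcal D$.

\begin{theorem}[Refs.~\cite{BCLV,BCV}]\label{AL}
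Given a Turing machine, one can compute $\Sigma$, $\mathcal W$, $\mathcal D$ and
a rational $\lambda>0$ with the following property. If the machine halts, some
action has all its points accepted. Otherwise, every action has at least a
fraction $\lambda$ of its points rejected.
\end{theorem}

This is Theorem~1.1 of~\cite{BCV} combined with Theorem~7.3 of~\cite{BCLV},
after replacing the challenges of positive probability by their conjunction. We
may assume that $\mathcal W$ and $\mathcal D$ are nonempty.

\medskip
\begin{proof}[Proof of Proposition~\ref{tests}]
\emph{The sites.} Let $L\ge2$ bound the lengths of the words in $\mathcal W$. A
label is a function $\ell$ from the words of length at most $L$ to
$\{0,\dots,2|{\mathcal W}|\}$ such that
$\{w\in{\mathcal W}:\ell(w)=\ell(\emptyset)\}\in\mathcal D$. A site $x$ with
label $\ell_x$ is \emph{$w$-active} if $\ell_x(w)=\ell_x(\emptyset)$.

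For each $s\in\Sigma^\pm$ the site has a \emph{port} $(x,s)$ of $L$ qubits,
indexed $1,\dots,L$. There are $P=2|\Sigma|n$ ports, and $\nu=2|\Sigma|L$. The
\emph{sign} of the port is $+1$ if $s\in\Sigma$ and $-1$ otherwise. Its
\emph{type} is $(s,\alpha,\beta)$, where $\alpha=(\ell_x(w))_{|w|<L}$ and
$\beta=(\ell_x(sw))_{|w|<L}$. The \emph{conjugate} type is
$(s^{-1},\beta,\alpha)$. The \emph{class} of a qubit consists of its index and
the unordered pair formed by the type of its port and the conjugate type.

\emph{The tests.} We use the following rational POVMs $\mathscr F$, with target
entropies $nh_{\mathscr F}$.
\begin{enumerate}
\item[(0)] For $j=1,2,3$ and $t$ in a finite rational grid chosen below: measure
$\sigma_j$ on each qubit with probability $t$, independently, and report an
erasure otherwise. The target is $N[H_{\rm b}(t)+t-t^2/2]$.
\item[(1)] For each class: measure $\sigma_1$ on the qubits of that class and
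$\sigma_3$ on all others. The target is $N/2$.
\item[(2)] For $2\le i\le L$: in each port, measure $\sigma_3\otimes\sigma_3$ on
qubits $1$ and $i$. The target is $P/2$.
\item[(3)] For $j=1,2,3$: in each port, measure $\sigma_j$ on qubits $1$ and
$2$, and report only whether both outcomes equal the sign of the port. The
target is $H_{\rm b}(1/4)P/2$.
\item[(4)] For $w=s_1\cdots s_l\in\mathcal W$: at each \emph{node} $(x,t)$,
$1\le t\le l$, measure $\sigma_3\otimes\sigma_3$ on qubit $t$ of the port
$(x,s_t)$ and qubit $t-1$ of the port $(x,s_{t-1}^{-1})$, where $0$ is read as
$l$. If $x$ is not $w$-active, omit the node $(x,1)$ and report $+1$ for it. The
target is $(l-1)n$.
\end{enumerate}
Write $X_{\mathscr F}=H_{\mathscr F}-nh_{\mathscr F}$. On a dimer state, tests
(2) and (4) measure disjoint two-qubit parities, which the Bell pairs link into
paths and cycles. The outcome is uniform subject to one linear constraint per
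cycle. Its entropy is thus the number of parities minus the number of cycles.

Suppose in particular that the dimer state \emph{follows an action}, meaning
that qubit $i$ of $(x,s)$ is always paired with qubit $i$ of $(xs,s^{-1})$. Then
the node $(x,t)$ is linked to $(xs_t,t+1)$, and for test (4)
\begin{equation}
X_w=\#\{w\text{-active points}\}-\#\{\text{cycles of $w$ with all points
$w$-active}\}\ge\tfrac12\,\#\{w\text{-active }x:\ xw\ne x\}.
\label{cycles}
\end{equation}

\emph{The halting case.} Take disjoint copies of an action with all points
accepted. The graph joining $x$ to $xw$, for $w\in\mathcal W$ and $xw\ne x$, has
degree at most $2|\mathcal W|$. Choose a proper coloring $\chi$ with
$2|{\mathcal W}|+1$ colors and put $\ell_x(w)=\chi(xw)$. For $w\in\mathcal W$, a
point is then $w$-active exactly when $w$ fixes it, so these are labels. Let
$\rho_n$ have these labels and follow the action with singlets.

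Paired ports have conjugate types and opposite signs, and every test meets its
target exactly. In tests (1), (2) and (4) the outcome is uniform on its support.
In tests (0) and (3) it consists of independent copies of a known random
variable, one for each pair of qubits or of ports. Hoeffding's inequality for
the log-probability gives (a), with a computable $\tau_0$ that does not depend
on the action.

\emph{The non-halting case, for dimer states.} We bound the number of defects of
an arbitrary dimer state, one kind at a time.

Let $e_1$ be the number of Bell pairs whose ends have different classes. On any
Bell state, $\sigma_1$ at one end and $\sigma_3$ at the other give independent
outcomes. Summing over the tests (1) thus gives $2e_1=\sum X_{\mathscr F}$.

For $i\ge2$, let $g_i$ count the ports whose qubits $1$ and $i$ are paired with
qubits $1$ and $i$, respectively, of a single other port. In test (2) these
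ports form $g_i/2$ cycles. At most $e_1$ cycles contain a pair counted by $e_1$.
Every other cycle alternates between the indices $1$ and $i$, and has at least
four ports. Hence $X_{\mathscr F}\ge(P-g_i)/4-e_1$.

Call a port \emph{bundled} if it is paired, index by index, with a single other
port of equal or conjugate type. The number $e_2$ of ports that are not bundled
satisfies $e_2\le\sum_i(P-g_i)+2e_1$.

Let $e_3$ be the number of bundled pairs of ports with equal types. In test (3),
the outcomes of different bundled pairs are independent, and each pair has
entropy at least $H_{\rm b}(1/4)$. Every Bell state has
$\sigma_j\otimes\sigma_j=-1$ for some $j$. If the two ports have the same sign,
then for such a $j$ they never both answer yes, and their entropy is $3/2$.
Summing over the three tests,
\begin{equation}
\big[\tfrac32-H_{\rm b}(\tfrac14)\big]e_3\le\sum X_{\mathscr F}
+\tfrac32H_{\rm b}(\tfrac14)\,e_2 .
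\end{equation}

All but $e=e_2+2e_3$ ports are \emph{proper}, that is, bundled with a port of
conjugate type. The proper ports define partial injections $x\mapsto xs$, which
we extend to an action. Pairing the improper ports anew so as to follow this
action affects at most $e$ sites, and changes each entropy by at most $e\log q$.
By Eq.~(\ref{cycles}), at most $2(X_w+e\log q)$ points are $w$-active but not
fixed by $w$.

Across a proper port we have $\ell_x(sw)=\ell_{xs}(w)$. So
$\ell_x(w)=\ell_{xw}(\emptyset)$ unless the path of $w$ from $x$ meets an
improper port, which happens for at most $Le$ points. Thus at most $Le$ points
are fixed by $w$ but not $w$-active. A point at which the two notions agree for
all $w\in\mathcal W$ is accepted, by the definition of a label.
Theorem~\ref{AL} therefore gives
\begin{equation}
\lambda n\le\sum_{w\in\mathcal W}\big[2X_w+(L+2\log q)e\big].
\end{equation}
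All coefficients in these bounds are nonnegative. Substituting each bound in the
next, with $\frac32-H_{\rm b}(\frac14)\ge\frac12$, $H_{\rm b}(\frac14)\le1$ and
$\log q\le2\nu$, we compute integers $c_{\mathscr F}\ge0$ such that
$\sum c_{\mathscr F}X_{\mathscr F}\ge2n$ for every dimer state. The sum runs
over the tests (1)--(4).

\emph{The non-halting case, for all states.} Choose a rational $\delta>0$ such
that $\sum c_{\mathscr F}$ times the error term in Eq.~(\ref{rigideq}) is at
most $n$. Take a grid in $[0,1]$ of mesh at most $\delta/6$ that contains $1$.
By Lemma~\ref{positive}, $\Lambda=\sum_t[D(t)+D(1)]$, summed over the grid, has
nonnegative terms. Moreover, $N\Lambda$ is a sum of quantities $X_{\mathscr F}$
of tests (0).

If $\Lambda\le\delta/2$, then $D\le\delta$ on $[0,1]$, and Lemma~\ref{rigid}
gives $\sum c_{\mathscr F}X_{\mathscr F}\ge n$. If $\Lambda>\delta/2$, we use
$X_{\mathscr F}\ge-nh_{\mathscr F}$ instead. For an integer
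$Z\ge(2/\delta)(1+\sum c_{\mathscr F}h_{\mathscr F})$ we obtain in both cases
\begin{equation}
ZN\Lambda+\sum c_{\mathscr F}X_{\mathscr F}\ge n .
\end{equation}
Listing each test with its multiplicity in this inequality proves (b).
\end{proof}

\section{Two properties of the clock}

Fix the data of Proposition~\ref{tests}, and let $q\ge2$ bound the number of
outcomes of each ${\mathscr F}_j$. Put
\begin{equation}
h=\frac1G\sum_jh_j,\qquad\gamma=\frac1{8G},\qquad b=h+5\gamma,\qquad
R=\frac{2C}\gamma,\qquad r=\Big(\frac\gamma{12C}\Big)^2,
\label{parameters}
\end{equation}
where $C$ is an integer with $C\ge b+1+\log[(m+1)q]$. The parameters $B$ and $a$
are chosen later, in this order. For $\theta\in({\mathbb R}/{\mathbb Z})^n$ we
write $|\theta\rangle=\bigotimes_x|\theta_x\rangle$ and
${\bf J}(\theta)=(J(\theta_x))_x$, and $\theta+t$ is obtained by adding $t$ to
every coordinate. The first lemma says that offsets between the clocks are
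useless.

\begin{lemma}\label{offsets}
Assume Eq.~(\ref{eur}). Let $\omega$ be a state of $n$ systems and $p_{\bf J}$
the outcome distribution of $\bigotimes_x{\mathscr F}_{J_x}$ on $\omega$. Then
$\int_0^1H(p_{{\bf J}(\theta+t)})\,dt\ge n(h+8\gamma)$ for every $\theta$.
\end{lemma}

\begin{proof}
It suffices to bound the average over $t=t_0+g/G$, $g\in{\mathbb Z}_G$, for each
$t_0$. For $c\in{\mathbb Z}_G$, let $V_c$ be the set of sites with
$\lfloor G(\theta_x+t_0)\rfloor=c$, and let $Y_{c,j}$ be the outcome of applying
${\mathscr F}_j$ to all of $V_c$. At the shift $g$, test $j$ is applied to
$V_{2^j-g}$. A joint entropy is at least the sum of the entropies of each
variable given all the others, so
\begin{equation}
\sum_gH(p_{{\bf J}(\theta+t_0+g/G)})\ge\sum_c\sum_{j=1}^m
H\big(Y_{c,j}\,\big|\,Y_{c+2^i-2^j,\,i}\,,\ i\ne j\big).
\end{equation}
The differences $2^i-2^j$, $i\ne j$, are distinct and nonzero modulo $G$; that
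is, the powers of two form a Sidon set. For fixed $c$, the conditioning
measurements for \emph{all} $j$ thus act on disjoint sets of sites outside
$V_c$, and can be performed together. Conditioning on all of them can only lower
each term. Equation~(\ref{eur}), applied to the conditional states of $V_c$,
bounds the inner sum from below by $|V_c|(1+\sum_jh_j)$. Sum over $c$ and divide
by $G$.
\end{proof}

\medskip
The second lemma says that a clock of bounded mean energy cannot avoid the
geometric mean over time.

\begin{lemma}\label{szego}
Let $g$ be a positive measurable function on $({\mathbb R}/{\mathbb Z})^n$ with
$|\log g|\le Cn$ and $\int_0^1\log g(\theta+t)\,dt\ge0$ for all $\theta$. Then,
for any $B$, every state $\sigma$ of $n$ clocks satisfies
\begin{equation}
\int g(\theta)\,\langle\theta|r^K\sigma r^K|\theta\rangle\,d\theta
\ge2^{-\gamma n}\,r^{2\,\tr\sigma K}.
\end{equation}
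\end{lemma}

\begin{proof}
By convexity we may take $\sigma=|\psi\rangle\langle\psi|$. Let $\Pi_l$ project
onto $K=l$. For fixed $\theta$, the Laurent polynomial
$p(z)=\sum_l\langle\theta|\Pi_l|\psi\rangle z^l$ satisfies
$p(\varrho e^{-2\pi it})=\langle\theta+t|\varrho^K|\psi\rangle$. Let $o$ be the
outer function~\cite{Duren} on $\{|z|>r\}\cup\{\infty\}$ for which
$|o(re^{-2\pi it})|^2$ equals $g(\theta+t)$ divided by its geometric mean over
$t$. By assumption this boundary value is at most $g(\theta+t)$.

For $|z|\ge\sqrt r$, the Poisson kernel differs from $1$ by at most $4\sqrt r$.
Hence $\big|\log|o(z)|^2\big|\le4C\sqrt r\,n=\gamma n/3$ there. Let
$\|\cdot\|_\varrho$ be the normalized $L^2$ norm on the circle of radius
$\varrho$. The Cauchy--Schwarz inequality for the Laurent coefficients of $op$
gives
\begin{equation}
2^{-\gamma n/3}\|p\|_{\sqrt r}^2\le\|op\|_{\sqrt r}^2\le\|op\|_r\|op\|_1
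\le2^{\gamma n/6}\|op\|_r\|p\|_1 .
\end{equation}
Integrate over $\theta$ and use Cauchy--Schwarz again. Since
$\int\|p\|_\varrho^2\,d\theta=\langle\psi|\varrho^{2K}|\psi\rangle$, we find
$\langle\psi|r^K|\psi\rangle^2\le2^{\gamma n}\int
g(\theta)|\langle\theta|r^K|\psi\rangle|^2d\theta$. Jensen's inequality
completes the proof.
\end{proof}

\section{Discriminating systems from clocks}

For two states with outcome distributions $P_\rho$ and $P_\sigma$, let
$\Omega(\rho,\sigma)=\sum\min(P_\rho,P_\sigma)$. In this section one of the
states occupies the system branch and the other the clock branch at each site,
so only the outcomes~(\ref{detector}) contribute to $\Omega$. Fix a rational
$\tau>0$ with $2\tau\le\min\{\tau_0,\gamma,\gamma^2/(2R^2)\}$.

\begin{lemma}\label{direct}
One can compute $B$, independent of $a$, such that the following holds. If (a)
holds, then for every multiple $n$ of $n_0$ there is a state $\sigma_n$ of $n$
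clocks, supported on $K\le0$, with
$\Omega(\rho_n,\sigma_n)=O(n)\,2^{-(a+\tau)n}$. The implied constant may depend
on the detector.
\end{lemma}

\begin{proof}
Choose a rational $\beta\in(0,1/2)$ with $H_{\rm b}(\beta)+\beta\log m\le\tau$
and $\beta\log q\le\gamma$. Say that $\bf J$ is \emph{near $j$} if $J_x=j$ at
all but at most $\beta n$ sites. This holds for at most one $j$. Let $A_0$
consist of the only outcome string of the trivial test. On a string
$({\bf J},{\bf k},{\bf f})$ of shared outcomes, Bob guesses ``clock'' if $\bf J$
is near some $j$ and at least one of the following holds:
\begin{itemize}
\item $\sum_xf_x>\gamma n/R$;
\item no string of $A_j$ agrees with $\bf k$ on all the sites where $J_x=j$.
\end{itemize}
Otherwise he guesses ``system''. The sum of his two error probabilities bounds
$\Omega$.

Under $\rho_n$, each $\bf J$ has probability $2^{-an}$ and the flags are
independent fair signs. At most $(m+1)2^{\tau n}$ strings $\bf J$ are near some
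$j$. Given such a string, each of the two conditions has probability at most
$2^{-2\tau n}$, by Hoeffding's inequality and by (a). The error under $\rho_n$
is thus at most $2(m+1)2^{-(a+\tau)n}$.

The error under a clock state $\psi$ is
$2^{-an}\int g({\bf J}(\theta))|\langle\theta|r^K|\psi\rangle|^2d\theta$, where
$g({\bf J})$ is the sum of $2^{R\sum_xf_x-bn-n}$ over the $({\bf k},{\bf f})$
for which Bob guesses ``system''. We always have $g({\bf J})\le2^{n(R+\log q)}$.
If $\bf J$ is near $j$, at most $|A_j|q^{\beta n}$ strings $\bf k$ contribute,
and $g({\bf J})\le2^{n(h_j+3\gamma-b)}$.

Choose a rational $\xi>0$ with $2G\xi(R+\log q+b)\le\gamma$. Put
$y(t)=R+\log q$ if $t$ is within $\xi$ of an endpoint of one of the $G$ arcs,
and $y(t)=h_{J(t)}+3\gamma-b$ otherwise. Then
$\bar y=\int_0^1y\le h+4\gamma-b=-\gamma$.

Let $\chi_t=(2B+1)^{-1/2}\sum_le^{2\pi ilt}|l\rangle$. Its phase distribution is
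a Fej\'er kernel centered at $t$, with mass at most
$p_B=1/[(2B+1)\sin^2\pi\xi]$ at distance $\xi$ or more. So if $t$ is not within
$\xi$ of an endpoint, the string ${\bf J}(\theta)$ obtained from
$\chi_t^{\otimes n}$ is near $J(t)$ except with probability
$2^np_B^{\beta n}$. Choose $B$ so large that $2p_B^\beta\le2^{-R-\log q-b}$.
Then, for all $t$,
\begin{equation}
\int g({\bf J}(\theta))\,|\langle\theta|\chi_t^{\otimes n}\rangle|^2d\theta
\le2\cdot2^{ny(t)} .
\label{fixedt}
\end{equation}

We now superpose the different times. Let $o(t)=\sum_{l\ge0}o_le^{2\pi ilt}$ be
the boundary value of the outer function with $|o(t)|^2=2^{n[\bar y-y(t)]}$ and
$o_0=1$. Define
\begin{equation}
\varphi=\int_0^1o(t)\,\chi_t^{\otimes n}dt
=\sum_{l\ge0}o_l\,\Pi_{-l}\,\chi_0^{\otimes n},\qquad
\psi=\frac{r^{-K}\varphi}{\|r^{-K}\varphi\|},
\end{equation}
and let $\sigma_n=|\psi\rangle\langle\psi|$. This state is supported on $K\le0$.
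The distribution of $K$ in $\chi_0^{\otimes n}$ is symmetric and unimodal, so
$\|r^{-K}\varphi\|^2\ge\|\Pi_0\chi_0^{\otimes n}\|^2\ge1/(2Bn+1)$. By
Cauchy--Schwarz and Eq.~(\ref{fixedt}), the error under $\sigma_n$ is at most
\begin{equation}
2^{-an}(2Bn+1)\int_0^1|o(t)|^2\,2\cdot2^{ny(t)}dt
\le2(2Bn+1)\,2^{-(a+\gamma)n}.
\end{equation}
Since $\tau\le\gamma$, the lemma follows.
\end{proof}

\medskip
In the converse, the hypotheses may exchange their roles from site to site, and
each may entangle its systems with its clocks.

\begin{lemma}\label{converse}
Assume Eq.~(\ref{eur}). Split the $n$ sites into sets $U$ and $V$. Let $\rho$
occupy the system branch on $U$ and the clock branch on $V$, and $\sigma$ the
opposite branches. If $\tr\rho K\le\Delta$ and $\tr\sigma K\le\Delta$ for a real
$\Delta$, then
\begin{equation}
\Omega(\rho,\sigma)\ge c\,2^{-an}r^{2\Delta},\qquad c=\frac\gamma{4\log q}.
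\end{equation}
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. By symmetry assume $u=|U|\ge v=|V|$. Write
$\Phi_{\bf J}=\bigotimes_x\Phi_{J_x}$. Since
$\sum_{\bf J}\Phi_{\bf J}=\openone$, Jensen's inequality gives a string
${\bf J}_V$ on $V$ with
$\tr(\rho\,r^K\Phi_{{\bf J}_V}r^K)\ge(m+1)^{-v}r^{2\Delta}$.

Suppose first that $Rv\ge Cn$. Choose ${\bf J}_U$ in the same way for $\sigma$,
and set all flags to $+1$. Given these choices, $P_\rho$ does not depend on
${\bf k}_V$ and $P_\sigma$ does not depend on ${\bf k}_U$. Take the most likely
${\bf k}_U$ under $\rho$ and the most likely ${\bf k}_V$ under $\sigma$. Under
either state this one string has probability at least
$2^{-an}r^{2\Delta}2^{Rv-Cn}$, which proves the claim.

Suppose now that $Rv<Cn$, so that $v\le\gamma n/2\le\gamma u$. On $V$, fix
${\bf J}_V$ and set the flags to $+1$. Let $\omega$ be the resulting conditional
state of $\rho$ on $U$, with distributions $p_{\bf J}$ as in
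Lemma~\ref{offsets}. Put $Q({\bf J})=\tr(\sigma r^K\Phi_{\bf J}r^K)$. For every
outcome $({\bf J},{\bf k},{\bf f})$ on $U$ we have, using $R\ge C$,
\begin{equation}
P_\rho\ge2^{-an-u}r^{2\Delta}p_{\bf J}({\bf k})\quad\text{for each }{\bf k}_V,
\qquad
\sum_{{\bf k}_V}P_\sigma=2^{-an-u}\,2^{R\sum_xf_x-bu-v}\,Q({\bf J}).
\end{equation}
Sum over ${\bf k}_V$ using $\sum_i\min(x,y_i)\ge\min(x,\sum_iy_i)$, and keep
only the flag strings with $\sum_xf_x\ge0$, which are at least half of them.
This gives
\begin{equation}
\Omega\ge\frac12\,2^{-an}\sum_{{\bf J},{\bf k}}
\min\big\{r^{2\Delta}p_{\bf J}({\bf k}),\ 2^{-bu-v}Q({\bf J})\big\}.
\label{overlap}
\end{equation}

Let $S_{\bf J}$ be the set of $\bf k$ for which the first entry is strictly
larger. If $p_{\bf J}(S_{\bf J})\le1-4c$ for some $\bf J$, the claim follows
from the remaining $\bf k$. Otherwise every $S_{\bf J}$ is nonempty, and Fano's
inequality gives $\log(2|S_{\bf J}|)\ge H(p_{\bf J})-\gamma u$. By
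Lemma~\ref{offsets}, the function
$g(\theta)=2|S_{{\bf J}(\theta)}|\,2^{-u(h+7\gamma)}$ then satisfies the
hypotheses of Lemma~\ref{szego} on $U$. Applying that lemma to the marginal of
$\sigma$ on $U$, and recalling that $b=h+5\gamma$, we obtain
\begin{equation}
\sum_{\bf J}|S_{\bf J}|\,2^{-bu-v}Q({\bf J})
\ge\frac12\,2^{\gamma u-v}r^{2\Delta}\ge\frac12\,r^{2\Delta}.
\end{equation}
Equation~(\ref{overlap}) now gives the claim, since $c\le1/4$.
\end{proof}

\section{Proof of the main theorem}

\emph{The detectors.} Number the system and clock branches $1$ and $2$. For part
(i), add one-dimensional branches $3,\dots,M$, on which $K=0$. For each $u<v$
with $v\ge3$, add an outcome $[u,v]$ whose element is $2^{-a-\tau}r^{-2K}$ on
branch $u$, $1/(2M)$ on branch $v$, and zero elsewhere. For part (ii) nothing is
added.

Take $a$ to be an integer. Every block $X$ defined so far that is not manifestly
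rational is positive definite and computable. Replace it by a rational $X'$ with
$X\le X'\le2^{\tau/10}X$. This preserves all lower bounds on $\Omega$ obtained
from these outcomes, and costs at most $\tau/10$ in the achievable exponents.
Complete the POVM with one private outcome per branch. For large $a$, each
private element is at least $\openone/2$ on its branch. We will show that, for a
computably large $a$, the exponent is
\begin{equation}
\text{at least }a+0.9\,\tau\ \text{ if the machine halts,}\qquad
\text{at most }a+0.6\,\tau\ \text{ if it does not.}
\label{gap}
\end{equation}

For any $M$ states, the least average error probability lies between
$M^{-1}\max_{i<i'}\Omega_{ii'}$ and $M^{-1}\sum_{i<i'}\Omega_{ii'}$, so it
suffices to bound these overlaps. For achievability we may assume that $n_0$
divides $n$, since leftover sites can be prepared in the system branch and
ignored. For the converse, note that measuring the branch at every site changes
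neither the outcome distribution nor the mean of $K$. So every input may be
taken to be a mixture of states with definite branches.

\emph{Two hypotheses with bounded energy.} Choose a rational $x>0$ with
$2x\log(1/r)\le0.6\,\tau$, and require $2^{a-1}r^{2B}\ge1$. If the machine
halts, Lemma~\ref{direct} gives the first half of Eq.~(\ref{gap}) with states
whose mean of $K$ is at most $0$. We prove the second half even when the mean of
$K$ may be as large as $xn$.

Fix the states and the decision rule. Since $K\ge-Bn$, Markov's inequality shows
that, in each of the two mixtures, the components with mean at most $xn+1$ have
total weight at least $1/[(x+B)n+1]$. At the cost of a factor $O(n)$ in the
error probability, we can replace each state by one such component. Suppose the
two components occupy the same branch at exactly $n'$ sites. Select the private
outcomes there, and apply Lemma~\ref{converse} to the marginals on the other
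sites, with $\Delta=xn+1+Bn'$. We obtain
\begin{equation}
\Omega\ge2^{-n'}c\,2^{-a(n-n')}r^{2(xn+1+Bn')}\ge c\,r^2\,2^{-(a+0.6\tau)n},
\end{equation}
as required.

\emph{Three or more hypotheses.} If the machine halts, use $\rho_n$, $\sigma_n$,
and the product states in the branches $3,\dots,M$. All of them are supported on
$K\le0$. The states in branches $u<v$ with $v\ge3$ have only the string
$[u,v]^n$ in common. Its probability under the former is at most
$2^{-(a+0.9\tau)n}$. Together with Lemma~\ref{direct}, this gives the first half
of Eq.~(\ref{gap}).

Suppose that the machine does not halt. For a fixed decision rule we may replace
each state by its best component with definite branches. We may also assume that
all $\Omega_{ii'}\le2^{-an}$, as otherwise there is nothing to prove.

Write $u\prec v$ if $u<v$ or $(u,v)=(2,1)$. There is a computable $C_1$,
independent of $a$, such that any two branches $u,v$, equal or not, have a common
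outcome whose element is at least $2^{-C_1-a1[u\prec v]}\openone$ on $u$ and at
least $2^{-C_1-a1[v\prec u]}\openone$ on $v$. Indeed, take the private outcome
if $u=v$, an outcome~(\ref{detector}) with $j=0$ if $\{u,v\}=\{1,2\}$, and the
added outcome otherwise.

Let $n_{ii'}$ count the sites where the branches $u$ of hypothesis $i$ and $v$
of hypothesis $i'$ satisfy $u\prec v$. The string of common outcomes shows that
$\Omega_{ii'}\ge2^{-C_1n-a\max(n_{ii'},n_{i'i})}$. Each pair can therefore be
given an orientation $i\to i'$ with $n_{ii'}\ge n(1-C_1/a)$. Let $W$ be the set
of sites at which every arrow is respected by $\prec$. Its complement has
$n'\le M^2C_1n/a$ sites.

On $W$ the hypotheses occupy $M$ different branches. The one in branch $v\ge3$
has exactly $v-1$ incoming arrows, and those in branches $1$ and $2$ have at
most one. After renumbering, hypothesis $3$ is thus in branch $3$ throughout
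$W$, while hypotheses $1$ and $2$ share branches $1$ and $2$ in an order that
may depend on the site. Let $\Delta$ be the larger of their two means of $K$ on
$W$, attained by hypothesis $i\in\{1,2\}$.

Outside $W$ select the common outcomes. On $W$ use Lemma~\ref{converse} for the
pair $(1,2)$, and the outcomes $[1,3]$ and $[2,3]$ with Jensen's inequality for
the pair $(i,3)$. Provided that $2^{-a}r^{-2B}\le1/(2M)$, we find
\begin{equation}
\Omega_{12}\ge c\,2^{-an-C_1n'}r^{2\Delta},\qquad
\Omega_{i3}\ge2^{-(a+\tau)n-C_1n'}r^{-2\Delta}.
\end{equation}
The energy cancels in the product. The exponent is therefore at most
$a+\tau/2+M^2C_1^2/a$, which proves Eq.~(\ref{gap}) for large $a$.

\emph{Amplification and the optical detector.} Regard $k=\lceil10/\tau\rceil$
copies of the detector as one detector. This multiplies both bounds in
Eq.~(\ref{gap}), as well as $B$ and $x$, by $k$. With
$\zeta_0=k(a+0.6\,\tau)$, part (i) is proved.

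For part (ii), let $B$ and $x$ now denote the amplified values. Let
$e_0,\dots,e_{d-1}$ be the standard basis of the input space, which diagonalizes
$K$, with $e_0$ the ground state. Choose an integer $Z\ge\max\{d,d/x\}$.
Identify $e_i$ with the Fock state of photon number
$Z(\langle e_i|K|e_i\rangle+B)+i$. These numbers are distinct, and $e_0$ becomes
the vacuum. We obtain a finite single-mode detector, and we put $\bar N=ZB+d$.

States with mean of $K$ at most $0$ satisfy the photon number constraint.
Conversely, the replacement of the unused Fock states by the vacuum cannot raise
the mean photon number. After it, any state that satisfies the constraint has
mean of $K$ at most $nd/Z\le xn$. Both bounds thus carry over to
$\zeta_2({\mathscr E},\bar N)$. This completes the proof of
Theorem~\ref{main}.\ \rule{0.5em}{0.5em}

\end{document}
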